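# A short proof of the easy-to-check conditions for effective scenarios under total variation ambiguity

Claude

*Autonomous unpublished manuscript*

**Abstract** A set of scenarios in a distributionally robust stochastic program is effective if forcing its probability to zero lowers the optimal value. Rahimian, Bayraksan and Homem-de-Mello gave easy-to-check conditions for effectiveness and ineffectiveness in convex programs with finitely many scenarios, a compact feasible set, and a total variation ball of positive radius as the ambiguity set. We prove all of these conditions, under the same assumptions, from two elementary facts: a worst-case distribution cannot be improved by moving mass between two scenarios, and a local minimum of a convex function is global. The proof uses no duality, subdifferentials or risk-measure representations. It also yields their results on unions of ineffective scenarios and on multiple worst-case distributions. Finally, we show that the scenarios left unclassified by our form of the conditions cannot be classified from the nominal distribution, the radius and the costs at an optimal decision alone.

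**Keywords** Distributionally robust optimization · Effective scenarios · Total variation distance

**Mathematics Subject Classification** 90C15 · 90C47

## 1 Introduction

A decision maker who distrusts an estimated probability distribution can optimize against the worst member of a family of distributions. Once such a model is solved, it is useful to know which scenarios determine its optimal value, since these are the ones that deserve closer study.

To make this precise, let $\Omega$ be a finite set of scenarios and let $\mathbb X\subset\mathbb R^m$ be nonempty, convex and compact. For each $\omega\in\Omega$, let the cost $h_\omega:\mathbb X\to\mathbb R$ be convex and continuous, and write $\mathbf h(x)=(h_\omega(x))_{\omega\in\Omega}$. Given a nonempty compact set $\mathcal P$ of probability vectors on $\Omega$, the distributionally robust stochastic program is

$$
\min_{x\in\mathbb X}\Big\{f(x):=\max_{\mathbf p\in\mathcal P}\ \langle\mathbf p,\mathbf h(x)\rangle\Big\}. \tag{DRSP}
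$$

These assumptions hold throughout. They cover the setting of [5], where each cost is convex and finite on an open set containing $\mathbb X$, and hence continuous.

Rahimian, Bayraksan and Homem-de-Mello [5] introduced effective scenarios for this model. Their main result [5, Theorems 1–3] is a list of *easy-to-check conditions* that classify scenarios from a single optimal solution when $\mathcal P$ is a total variation ball. Their proof describes the worst-case distributions through the KKT conditions. It then uses duality to express the objective in terms of Conditional Value-at-Risk (CVaR), both before and after scenarios are removed, and compares the two expressions and their subdifferentials case by case. This takes nine propositions and three lemmas.

The notion has since been applied to scenario reduction [1] and extended to multistage problems [6]. The closest later work is by Zhou and Bayraksan [7]. For general distance-based ambiguity sets, they link the effectiveness of a scenario to its worst-case probability being always positive or uniquely zero. They then derive conditions for Wasserstein balls, which specialize to total variation when the transportation cost is zero–one. The viewpoint of examining all worst-case distributions at once, which we also take, is therefore already in [7]. Our description of that paper follows its abstract, and we have not compared the two arguments line by line.

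Maximizing a linear function over a total variation ball is also well understood: mass moves from the cheapest scenarios to the most expensive ones. Explicit solutions appear in [2,3,4], and De Bock [3] derives one by pairwise mass transfers of the kind used in Lemma 2 below.

Our simplification is that the maximization problem never has to be solved. The conditions of [5] can be stated so that they depend on the costs only through their *order*, and one mass transfer shows what they imply for a worst-case distribution. Strict inequalities between costs survive a small change of the decision. Removing the scenarios that pass the test for ineffectiveness therefore leaves the objective unchanged near the optimum, and convexity finishes the proof. We need neither the duality and subdifferential calculations of [5] nor the general criterion for ineffectiveness and the Wasserstein analysis of [7].

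The contributions of this paper are the following:

(i) We merge the easy-to-check conditions into one test for ineffectiveness and one for effectiveness, and give a short, self-contained proof of both.

(ii) We deduce every case of [5, Theorems 1–5].

(iii) We show that the two tests cannot be improved using only the nominal distribution, the radius and the costs at an optimal decision.

Section 2 recalls the definition of effectiveness and reduces it to a local question. Section 3 introduces the total variation model and the two tests. Section 4 states and proves the main results, and Sect. 5 concludes.

## 2 Effectiveness of scenarios for DRSP

For $\mathcal F\subseteq\Omega$, the *assessment problem* of [5] minimizes over $\mathbb X$ the function

$$
f^{\mathrm A}(x;\mathcal F):=\max\big\{\langle\mathbf p,\mathbf h(x)\rangle:\ \mathbf p\in\mathcal P,\ p_\omega=0\text{ for all }\omega\in\mathcal F\big\},
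$$

where a maximum over the empty set is $-\infty$.

**Definition 1** ([5]) The set $\mathcal F$ is *effective* if $\min_{x\in\mathbb X}f^{\mathrm A}(x;\mathcal F)<\min_{x\in\mathbb X}f(x)$, and *ineffective* otherwise. A scenario $\omega$ is called effective or ineffective when $\{\omega\}$ is.

For a cost vector $\mathbf c\in\mathbb R^\Omega$, denote the set of worst-case distributions by

$$
\mathcal W(\mathbf c):=\operatorname*{arg\,max}_{\mathbf p\in\mathcal P}\ \langle\mathbf p,\mathbf c\rangle .
$$

**Lemma 1** *Let $x^*$ solve* (DRSP) *and let $\mathcal F\subseteq\Omega$.*

*(i) If no element of $\mathcal W(\mathbf h(x^*))$ vanishes on $\mathcal F$, then $\mathcal F$ is effective.*

*(ii) If, for every $x\in\mathbb X$ in some neighborhood of $x^*$, some element of $\mathcal W(\mathbf h(x))$ vanishes on $\mathcal F$, then $\mathcal F$ is ineffective.*

*Proof* (i) The maximum defining $f^{\mathrm A}(x^*;\mathcal F)$ is attained or equals $-\infty$. In both cases $f^{\mathrm A}(x^*;\mathcal F)<f(x^*)$.

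(ii) In that neighborhood, $f^{\mathrm A}(x;\mathcal F)=f(x)\ge f(x^*)=f^{\mathrm A}(x^*;\mathcal F)$. The function $f^{\mathrm A}(\cdot;\mathcal F)$ is a maximum of convex functions, so its local minimizer $x^*$ is a global one. Its minimum value is thus $f(x^*)$. □

## 3 DRSP with total variation distance

Fix a nominal probability vector $\mathbf q$, which may have zero entries, and a radius $0<\gamma\le1$. The trivial case $\gamma=0$ is excluded from the theorems of [5] as well. From now on, $\mathcal P$ is the set of probability vectors $\mathbf p$ satisfying

$$
\mathrm V(\mathbf p,\mathbf q):=\tfrac12\sum_{j\in\Omega}|p_j-q_j|\le\gamma ,
$$

and the resulting problem is called (DRSP-V).

Write $\mathbb Q(A):=\sum_{j\in A}q_j$ and $[\mathbf c\le t]:=\{j\in\Omega:c_j\le t\}$, and similarly for other relations. Let $\mathbf e_j$ denote the $j$th unit vector. Since $\mathbf p$ and $\mathbf q$ have the same total mass,

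$$
\mathrm V(\mathbf p,\mathbf q)=\sum_{j\in\Omega}(q_j-p_j)_+ , \tag{1}
$$

where $(t)_+=\max\{t,0\}$. In particular,

$$
\text{if }\mathbf p\in\mathcal P\text{ vanishes on }A,\text{ then }\mathbb Q(A)\le\gamma. \tag{2}
$$

Our two tests are membership in the following sets.

**Definition 2** For $\mathbf c\in\mathbb R^\Omega$:

- $\mathcal I(\mathbf c)$ consists of the scenarios $\omega$ with $c_\omega<\max_jc_j$ for which $q_\omega=0$ or $\mathbb Q[\mathbf c\le c_\omega]\le\gamma$.
- $\mathcal E(\mathbf c)$ consists of the scenarios $\omega$ with $q_\omega>0$ and $\mathbb Q[\mathbf c<c_\omega]+q_\omega>\gamma$, together with the scenario of largest cost if that scenario is unique.

*Remark 1* If no other scenario has cost $c_\omega$, then $\omega\in\mathcal I(\mathbf c)\cup\mathcal E(\mathbf c)$. This is clear when $c_\omega$ is the largest cost. Otherwise it follows from $\mathbb Q[\mathbf c\le c_\omega]=\mathbb Q[\mathbf c<c_\omega]+q_\omega$.

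*Example 1* Let $\mathbf c=(1,2,2,3,4,4)$, $\mathbf q=(0.2,\,0.05,\,0.25,\,0,\,0.5,\,0)$ and $\gamma=0.3$. Then $\mathcal I(\mathbf c)=\{1,4\}$ and $\mathcal E(\mathbf c)=\{3,5\}$. Scenarios 2 and 6, each tied with another scenario, belong to neither set.

## 4 Effectiveness of scenarios for DRSP-V

We first determine the sign of the worst-case probabilities on the two sets (Sect. 4.1). The main results are stated in Sect. 4.2 and proved in Sect. 4.3.

### 4.1 Support of the worst-case distributions

**Lemma 2** *Let $\mathbf p\in\mathcal W(\mathbf c)$. If $c_i<c_j$ and $p_i>0$, then*

$$
\mathrm V(\mathbf p,\mathbf q)=\gamma,\qquad p_i\le q_i,\qquad p_j\ge q_j .
$$

*Proof* For $0<\varepsilon\le p_i$, the probability vector $\mathbf p'=\mathbf p+\varepsilon(\mathbf e_j-\mathbf e_i)$ has a larger expected cost than $\mathbf p$. Hence $\mathrm V(\mathbf p',\mathbf q)>\gamma\ge\mathrm V(\mathbf p,\mathbf q)$, and letting $\varepsilon\downarrow0$ gives the equality.

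The transfer changes only the terms $|p_i-q_i|$ and $|p_j-q_j|$, each by at most $\varepsilon$. If $p_i>q_i$ or $p_j<q_j$, one of these terms decreases by exactly $\varepsilon$ when $\varepsilon$ is small. Then $\mathrm V(\mathbf p',\mathbf q)\le\mathrm V(\mathbf p,\mathbf q)$, a contradiction. □

**Proposition 1** *For every $\mathbf c\in\mathbb R^\Omega$, every $\mathbf p\in\mathcal W(\mathbf c)$ is zero on $\mathcal I(\mathbf c)$ and positive on $\mathcal E(\mathbf c)$.*

*Proof* Suppose that $p_\omega>0$ and $c_\omega<\max_jc_j$. Apply Lemma 2 with $i=\omega$ and each $j\in[\mathbf c>c_\omega]$. This gives $q_\omega\ge p_\omega>0$ and, by (1),

$$
\gamma=\sum_{j\in[\mathbf c\le c_\omega]}(q_j-p_j)_+\ \le\ \mathbb Q[\mathbf c\le c_\omega]-p_\omega\ <\ \mathbb Q[\mathbf c\le c_\omega].
$$

So $\omega\notin\mathcal I(\mathbf c)$.

Now suppose that $p_\omega=0$, and apply Lemma 2 with $j=\omega$. If $q_\omega>0$, the conclusion $p_\omega\ge q_\omega$ fails, so $\mathbf p$ must vanish on $[\mathbf c<c_\omega]$. Then (2) gives $\mathbb Q[\mathbf c<c_\omega]+q_\omega\le\gamma$. If $\omega$ were the unique scenario of largest cost, the lemma would apply to every $i$ with $p_i>0$. It would give $\mathbf p\le\mathbf q$, hence $\mathbf p=\mathbf q$, and also $\mathrm V(\mathbf p,\mathbf q)=\gamma>0$, which is impossible. So $\omega\notin\mathcal E(\mathbf c)$. □

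### 4.2 Main results

In Theorems 1–3, $x^*$ solves (DRSP-V) with $0<\gamma\le1$, $\mathbf c:=\mathbf h(x^*)$, and $\mathbf p^*$ is any element of $\mathcal W(\mathbf c)$.

**Theorem 1** (The two tests) *Every subset of $\mathcal I(\mathbf c)$ is ineffective, and every scenario in $\mathcal E(\mathbf c)$ is effective.*

To state the conditions in the form given in [5], let $M:=\max_jc_j$. Let $v$ be the Value-at-Risk of $\mathbf c$ at level $\gamma$, namely $v:=\min\{\eta:\mathbb Q[\mathbf c\le\eta]\ge\gamma\}$ if $\gamma<1$, and $v:=M$ if $\gamma=1$. In both cases,

$$
v\le M\qquad\text{and}\qquad\mathbb Q[\mathbf c<v]\le\gamma\le\mathbb Q[\mathbf c\le v]. \tag{3}
$$

The *primal categories* of [5] are

$$
\Omega_1=[\mathbf c<v],\quad\Omega_2=[\mathbf c=v],\quad\Omega_3=[v<\mathbf c<M],\quad\Omega_4=[\mathbf c=M].
$$

Put $\lambda^*:=M-v$, as in [5, Eq. (5)]. We do not use its interpretation as a dual variable.

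For a scenario $\omega$ with $q_\omega\le\gamma$ and $q_\omega<1$, the adjusted level, the conditional distribution function and the conditional Value-at-Risk threshold are

$$
\gamma_\omega:=\frac{\gamma-q_\omega}{1-q_\omega},\qquad
\Psi_\omega(\eta):=\frac{\mathbb Q([\mathbf c\le\eta]\setminus\{\omega\})}{1-q_\omega},\qquad
v_\omega:=\inf\{\eta:\Psi_\omega(\eta)\ge\gamma_\omega\}.
$$

If $\gamma_\omega=0$, then $v_\omega=-\infty$ and $\Psi_\omega(v_\omega)=0$. In all cases $\Psi_\omega(v_\omega)\ge\gamma_\omega$, since $\Psi_\omega$ is right-continuous.

**Theorem 2** (Easy-to-check conditions [5, Theorems 1–4])

*(a) A set of scenarios is ineffective if each of its members $\omega$ satisfies one of the following:*

- *(I1) $\omega\in\Omega_1$;*
- *(I2) $\lambda^*>0$, $\omega\in\Omega_2\cup\Omega_3$ and $q_\omega=0$;*
- *(I3) $\lambda^*>0$, $\omega\in\Omega_2$ and $\sum_{j\in\Omega_2}p^*_j=0$.*

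*(b) A scenario $\omega$ is effective if it satisfies one of the following:*

- *(E1) $q_\omega>\gamma$;*
- *(E2) $\Omega_4=\{\omega\}$;*
- *(E3) $\lambda^*>0$, $\omega\in\Omega_3\cup\Omega_4$ and $q_\omega>0$;*
- *(E4) $\lambda^*>0$, $\Omega_2=\{\omega\}$ and $p^*_\omega>0$;*
- *(E5) $\omega\in\Omega_2$, $0<q_\omega\le\gamma$, $q_\omega<1$, $v_\omega<v$, and either $\mathbb Q[v_\omega<\mathbf c<v]>0$ or $\Psi_\omega(v_\omega)>\gamma_\omega$.*

Part (a) gives [5, Theorem 1] for single scenarios and [5, Theorem 4] for their unions. Conditions (E1)–(E4) give [5, Theorem 2], and (E5) gives [5, Theorem 3]. The bounds $q_\omega\le\gamma$ and $q_\omega<1$ in (E5) are needed there too, for the conditional quantities to be defined.

The next result concerns scenarios whose worst-case probability is misleading.

**Theorem 3** (Alternative optima [5, Theorem 5]) *Suppose that $\omega$ is effective with $p^*_\omega=0$, or ineffective with $p^*_\omega>0$. Then another scenario has cost $c_\omega$, and $\mathcal W(\mathbf c)$ has more than one element.*

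The last result explains why some scenarios remain unclassified. It plays no part in the proofs of Theorems 1–3.

**Theorem 4** (Sharpness) *Fix $\mathbf q$, $0<\gamma\le1$, any $\mathbf c\in\mathbb R^\Omega$, and $\omega\notin\mathcal I(\mathbf c)\cup\mathcal E(\mathbf c)$. There are two instances of* (DRSP-V) *with these $\mathbf q$ and $\gamma$ such that $\omega$ is ineffective in one and effective in the other. Both have $\mathbb X=[0,1]$, affine costs, an optimal solution $x^*=0$, and $\mathbf h(0)=\mathbf c$.*

### 4.3 Proofs

#### 4.3.1 Proof of the easy-to-check conditions

*Proof of Theorem 1* The scenarios in $\mathcal E(\mathbf c)$ are effective by Proposition 1 and Lemma 1(i).

By continuity, every $x\in\mathbb X$ close enough to $x^*$ satisfies $h_i(x)<h_j(x)$ whenever $c_i<c_j$. Take such an $x$ and any $\omega\in\mathcal I(\mathbf c)$. Then $h_\omega(x)$ is not the largest cost at $x$, and

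$$
[\mathbf h(x)\le h_\omega(x)]\subseteq[\mathbf c\le c_\omega].
$$

Hence $\omega\in\mathcal I(\mathbf h(x))$. By Proposition 1, every element of $\mathcal W(\mathbf h(x))$ therefore vanishes on $\mathcal I(\mathbf c)$. Lemma 1(ii) now applies to each subset of $\mathcal I(\mathbf c)$. □

*Proof of Theorem 2* By Theorem 1, it suffices to check that $\omega\in\mathcal I(\mathbf c)$ in part (a) and that $\omega\in\mathcal E(\mathbf c)$ in part (b).

(I1) By (3), $c_\omega<v\le M$ and $\mathbb Q[\mathbf c\le c_\omega]\le\mathbb Q[\mathbf c<v]\le\gamma$.

(I2) Here $c_\omega<M$ and $q_\omega=0$.

(I3) Here $c_\omega=v<M$. The vector $\mathbf p^*$ vanishes on $\Omega_2$ by assumption, and on $\Omega_1\subseteq\mathcal I(\mathbf c)$ by Proposition 1. So $\mathbb Q[\mathbf c\le v]\le\gamma$ by (2).

(E1), (E2) These are immediate from Definition 2.

(E3) Here $c_\omega>v$, so $\mathbb Q[\mathbf c<c_\omega]+q_\omega>\mathbb Q[\mathbf c\le v]\ge\gamma$ by (3).

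(E4) Remark 1 gives $\omega\in\mathcal I(\mathbf c)\cup\mathcal E(\mathbf c)$. Since $p^*_\omega>0$, Proposition 1 excludes $\mathcal I(\mathbf c)$.

(E5) Since $v_\omega<v=c_\omega$ and $\Psi_\omega(v_\omega)\ge\gamma_\omega$, either alternative gives

$$
\mathbb Q[\mathbf c<c_\omega]=(1-q_\omega)\Psi_\omega(v_\omega)+\mathbb Q[v_\omega<\mathbf c<v]>(1-q_\omega)\gamma_\omega=\gamma-q_\omega .\qquad\square
$$

#### 4.3.2 Proofs of the results on alternative optima and sharpness

The set $\mathcal P$ is a polytope, so $\mathcal W(\mathbf d)$ contains a vertex for every $\mathbf d$. The finitely many vertices that are suboptimal for $\mathbf c$ remain suboptimal for $\mathbf d$ near $\mathbf c$. This proves the standard fact that

$$
\mathcal W(\mathbf d)\cap\mathcal W(\mathbf c)\neq\emptyset\quad\text{for all }\mathbf d\text{ close enough to }\mathbf c. \tag{4}
$$

*Proof of Theorem 3* By Theorem 1 and Proposition 1, $\omega$ lies in neither $\mathcal I(\mathbf c)$ nor $\mathcal E(\mathbf c)$. By Remark 1, another scenario has the same cost.

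Suppose that $\mathcal W(\mathbf c)=\{\mathbf p^*\}$. By (4) and continuity, $\mathbf p^*\in\mathcal W(\mathbf h(x))$ for all $x\in\mathbb X$ near $x^*$. Lemma 1 then shows that $\omega$ is effective if $p^*_\omega>0$ and ineffective if $p^*_\omega=0$. This contradicts the hypothesis. □

*Proof of Theorem 4* For $\varepsilon>0$, let $\mathbf c^\pm:=\mathbf c\pm\varepsilon\mathbf e_\omega$. Then

$$
\mathbb Q[\mathbf c^+<c^+_\omega]+q_\omega\ge\mathbb Q[\mathbf c\le c_\omega],\qquad
\mathbb Q[\mathbf c^-\le c^-_\omega]\le\mathbb Q[\mathbf c<c_\omega]+q_\omega .
$$

Since $\omega\notin\mathcal I(\mathbf c)$, either $c_\omega$ is the largest cost, or $q_\omega>0$ and $\mathbb Q[\mathbf c\le c_\omega]>\gamma$. In both cases $\omega\in\mathcal E(\mathbf c^+)$.

Since $\omega\notin\mathcal E(\mathbf c)$, some other scenario costs at least $c_\omega$, and either $q_\omega=0$ or $\mathbb Q[\mathbf c<c_\omega]+q_\omega\le\gamma$. Hence $\omega\in\mathcal I(\mathbf c^-)$.

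For small $\varepsilon$, (4) and Proposition 1 now provide $\mathbf p^-,\mathbf p^+\in\mathcal W(\mathbf c)$ with $p^-_\omega=0<p^+_\omega$.

For the first instance, take $\mathbf h(x)=\mathbf c$ for all $x\in[0,1]$. Every decision is optimal, and $\omega$ is ineffective by Lemma 1(ii) applied with $\mathbf p^-$.

For the second, take $\mathbf h(x)=\mathbf c+x(\mathbf e_\omega-p^+_\omega\mathbf 1)$, where $\mathbf 1$ is the all-ones vector. Then $f(x)\ge\langle\mathbf p^+,\mathbf h(x)\rangle=\langle\mathbf p^+,\mathbf c\rangle=f(0)$, so $x^*=0$ is optimal. Moreover, $f^{\mathrm A}(1;\{\omega\})\le f(0)-p^+_\omega<f(0)$, so $\omega$ is effective. □

## 5 Discussion and future research

For convex programs with finitely many scenarios and a total variation ball of positive radius, the easy-to-check conditions of [5] follow from one mass transfer and the local stability of strict inequalities. Theorem 1 treats single scenarios and their unions together, and it does not distinguish between $\lambda^*>0$ and $\lambda^*=0$. Quantiles enter only when the result is translated into the original notation. The argument bypasses the CVaR formula for the assessment problem [5, Proposition 5], which has its own interest and is not reproved here.

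Convexity is used only in Lemma 1(ii). The test for effectiveness therefore remains valid at a global minimizer of a nonconvex problem with continuous costs and a compact feasible set.

By Theorem 4, any test for the remaining scenarios must use information beyond $\mathbf q$, $\gamma$ and $\mathbf h(x^*)$, such as the behavior of the costs near $x^*$. A natural next question is how many of these scenarios can be classified from the cuts that a decomposition algorithm has already computed.

## References

1. Arpón, S., Homem-de-Mello, T., Pagnoncelli, B.: Scenario reduction for stochastic programs with Conditional Value-at-Risk. Math. Program. **170**, 327–356 (2018)
2. Charalambous, C.D., Tzortzis, I., Loyka, S., Charalambous, T.: Extremum problems with total variation distance and their applications (2013). arXiv:1301.4763
3. De Bock, J.: Computing lower expectations with respect to total variation distance and chi-squared divergence balls (2026). arXiv:2605.30091
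4. Jiang, R., Guan, Y.: Risk-averse two-stage stochastic program with distributional ambiguity. Optimization Online (2015). http://www.optimization-online.org/DB_HTML/2015/05/4908.html
5. Rahimian, H., Bayraksan, G., Homem-de-Mello, T.: Identifying effective scenarios in distributionally robust stochastic programs with total variation distance. Math. Program. **173**, 393–430 (2019)
6. Rahimian, H., Bayraksan, G., Homem-de-Mello, T.: Effective scenarios in multistage distributionally robust optimization with a focus on total variation distance (2021). arXiv:2109.06791
7. Zhou, C., Bayraksan, G.: Effective scenarios in distributionally robust optimization with Wasserstein distance. Optimization Online (2024). https://optimization-online.org/?p=28597
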